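# High-Dimensional Cancellation in the Energy Two-Sample Test: Sharp Bounds for Bounded Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The energy statistic of Baringhaus and Franz (BF) adds two differences of mean inter-point distances, which may have opposite signs. The statistic of Biswas and Ghosh (BG) adds their squares. In this work we ask how complete the cancellation in the BF-statistic can be.

Consider two distributions on the unit ball of $\mathbb R^p$ or $\ell^2$ whose energy distance is at most $\varepsilon$. We determine the largest value of their population BG-statistic up to a factor $1+o(1)$, as $p\to\infty$ and $\varepsilon\to0$ at any relative rate. In $\ell^2$ it is $2\varepsilon\sqrt{\log(1/\varepsilon)}$. We also obtain the sharp constants for the differences of means, of total variances and of moment tensors of every fixed order. All are governed by one explicit effective dimension, which passes from $p$ to $(2/\pi)\log(1/\varepsilon)$.

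For two samples of comparable size from the unit ball, with $N$ observations in all and $p\to\infty$, it follows that the BF permutation test detects unequal within-population mean distances at the exact worst-case rate $N^{-1/2}\min(p,\log N)^{1/4}$. The BG permutation test attains the optimal rate $N^{-1/2}$.

# Introduction

Two-sample tests built from inter-point distances can be computed in any dimension, but what they are able to detect changes as the dimension grows. For two of these tests, we measure that change in the worst case over all distributions on a ball.

## 0.1 The Cancellation Problem

Let $X,X^*\sim F$ and $Y,Y^*\sim G$ be independent, and put
$$\mu_{FF}=\mathbb E\|X-X^*\|,\qquad \mu_{GG}=\mathbb E\|Y-Y^*\|,\qquad \mu_{FG}=\mathbb E\|X-Y\|.$$
The test of Baringhaus and Franz (2004), also proposed by Székely and Rizzo (2004), estimates the energy distance
$$\mathcal E=(\mu_{FG}-\mu_{FF})+(\mu_{FG}-\mu_{GG})\ge0 .$$
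Biswas and Ghosh (2014) estimate instead
$$\tau=(\mu_{FG}-\mu_{FF})^2+(\mu_{FG}-\mu_{GG})^2=\tfrac12(\mathcal E^2+D^2),\qquad D=\mu_{FF}-\mu_{GG}.$$

Following them, Shi (2015) traces the weakness of the BF-test in high dimension to cancellation between the two terms of $\mathcal E$. The cancellation is never exact unless $F=G$. This raises a quantitative question: *if $\mathcal E$ is small, how large can $\tau$ still be?*

Shi also concludes that, for weakly dependent coordinates and sample sizes $o(p)$, both procedures are tests of mean and variance. We therefore ask the same question for
$$S=\operatorname{trace}\operatorname{Cov}(X)-\operatorname{trace}\operatorname{Cov}(Y),\qquad V_k=\|\mathbb EX^{\otimes k}-\mathbb EY^{\otimes k}\|.$$
Tensors carry the Hilbert–Schmidt norm, so $V_1$ is the distance between the means.

## 0.2 Earlier Work

Zhu and Shao (2021) and Chakraborty and Zhang (2021) showed that, under concentration assumptions, the energy test in high dimension responds only to means and total variances. Yan and Zhang (2023) found the sample sizes at which higher moments appear, for linear transforms of independent coordinates. Langmore (2025) expanded $\mathcal E$ in moment differences for nearby distributions under regularity assumptions. These results concern particular models and do not give inequalities for all pairs. Kim, Balakrishnan and Wasserman (2020) showed that the energy test is not minimax optimal for a different class of alternatives, defined by a Cramér–von Mises distance.

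The closest general inequality comes from distance geometry. For finite signed measures, write $I(\omega,\omega')=\iint\|x-y\|\,d\omega\,d\omega'$. Alexander and Stolarsky (1974) introduced the supremum of $I(\omega,\omega)$ over signed measures of mass one on a given set; see also Nickolas and Wolf (2009). For the unit ball $\mathbb B_p$, Hinrichs, Nickolas and Wolf (2011) proved that this supremum is
$$M_p=\sqrt\pi\,\Gamma(\tfrac{p+1}2)\big/\Gamma(\tfrac p2)\sim\sqrt{\pi p/2}.$$
Carando, Galicer and Pinasco (2015) treated other bodies and exponents. Taking $\omega=\frac12(F+G)+t(F-G)$ and optimizing over $t$ gives
$$D^2\le4M_p\,\mathcal E. \tag{0.1}$$

Inequality (0.1) deteriorates with the dimension and says nothing in Hilbert space. We show that for distributions on the unit ball with $\mathcal E\le\varepsilon$, the right bound is obtained by replacing $p$ with an explicit $p_\varepsilon\asymp\min(p,\log(1/\varepsilon))$. The constant is then asymptotically exact as $p\to\infty$ and $\varepsilon\to0$. As far as we know, this effective dimension and the resulting sharp bounds are new. Our method adapts Szegő's classical solution of a weighted extremal problem by an outer function.

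## 0.3 Hardy Spaces and Spherical Harmonics

We use two standard facts on analytic functions (Garnett, 2007, Chapter II). For $q\ge1$, put
$$c=q-\tfrac12,\qquad \mathsf P(d\xi)=\frac{c\,d\xi}{\pi(c^2+\xi^2)} .$$

**(H1)** If $f$ is bounded and analytic on $\operatorname{Re}z>0$, then
$$\log|f(q)|\le\int\log|f(\tfrac12+i\xi)|\,\mathsf P(d\xi).$$
Equality holds for every $f$ that is analytic on $\operatorname{Re}z\ge\frac12$ and satisfies $|f(z)|\asymp|z|^b$ there for some real $b$.

**(H2)** (Smirnov, Paley–Wiener.) Let $R$ be analytic on $\operatorname{Re}z>-\frac12$, of polynomial growth, and real on the real axis. If its boundary values are square integrable, then there is a real function $f$ with
$$R(z)=\int_0^1r^zf(r)\,dr,\qquad\int_0^1f^2=\frac1{2\pi}\int|R(-\tfrac12+i\xi)|^2d\xi .$$

Let $\theta$ be uniform on the unit sphere of $\mathbb R^p$, and let $a=\mathbb E|\theta_1|\sim\sqrt{2/(\pi p)}$. The norm of a homogeneous polynomial is the norm of its symmetric coefficient tensor. A *unit harmonic* is a real homogeneous harmonic polynomial $Q$ of norm one. If it has degree $j$, then $|Q|\le1$ on the sphere and
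$$s_j^2:=\mathbb EQ(\theta)^2=\frac{j!}{p(p+2)\cdots(p+2j-2)} .$$

For a unit vector $e$ and $\operatorname{Re}z>0$, the Funk–Hecke formula (Groemer, 1996) gives
$$\mathbb E\big[Q(\theta)\langle e,\theta\rangle_+^z\big]=\lambda_j(z)Q(e),\qquad\lambda_j(z)=\frac{\Gamma(p/2)\,\Gamma(z+1)}{2^{z+1}\,\Gamma(1+\frac{z-j}2)\,\Gamma(\frac{z+j+p}2)}. \tag{0.2}$$
To evaluate $\lambda_j$, take the harmonic $\operatorname{Re}(x_1+ix_2)^j$ and $e=e_1$, pass to a Gaussian vector, and integrate by parts $j$ times.

## 0.4 Organization

Chapter 1 proves the sharp inequalities, which are collected in Theorem 1.5.1. Chapter 2 derives the power properties of the two permutation tests. Chapter 3 compares them.

# Chapter 1. Behavior of the Energy Distance as $p\to\infty$, $\varepsilon\to0$

We first express $\mathcal E$ through a Mellin transform in the radius. This turns our question into an extremal problem for analytic functions, for which we prove matching upper and lower bounds.

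## 1.1 Assumptions

**(A1)** $F$ and $G$ are supported in the closed unit ball $\mathbb B_p$ of $\mathbb R^p$, where $2\le p\le\infty$ and $\mathbb R^\infty=\ell^2$.

**(A2)** With $\Lambda=\log(1/\varepsilon)$, we have $\min(p,\Lambda)\to\infty$.

Nothing is assumed about dependence between coordinates. Some control of the tails is necessary. Indeed, if $F=\delta_0$ and $G=(1-t)\delta_0+t\delta_x$ with $\|x\|=1/t$, then $\mathcal E=2t$ while $|D|=2(1-t)$.

Let
$$\psi(u)=\int_0^u\operatorname{arccot}t\,dt=u\operatorname{arccot}u+\tfrac12\log(1+u^2).$$
For finite $p$, define $u$ by $p\psi(u)=\Lambda$. The *effective dimension* is
$$p_\varepsilon=p\,e^{-2\kappa},\qquad\kappa=\frac1\pi\int_u^\infty\frac{\operatorname{arccot}t}{t}\,dt .$$
For $p=\infty$, put $p_\varepsilon=2\Lambda/\pi$.

The ratio $p_\varepsilon/\Lambda$ is a positive continuous function of $p/\Lambda$. As $u\to\infty$, we have $\kappa\to0$. As $u\to0$, we use $\psi(u)\sim\pi u/2$ and
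$$\pi\kappa=\frac\pi2\log\frac1u+\int_0^u\frac{\arctan t}t\,dt .$$
These facts give
$$p_\varepsilon\sim p\ \text{ if }p/\Lambda\to0,\qquad p_\varepsilon\sim\frac{2\Lambda}\pi\ \text{ if }p/\Lambda\to\infty,\qquad p_\varepsilon\asymp\min(p,\Lambda). \tag{1.1}$$

For finite $p$, put $h(\xi)=p\psi(|\xi|/p)$ and $\xi_*=pu$. Then $h(\xi)\le\pi|\xi|/2$ and $h(\xi_*)=\Lambda$. Using integration by parts for the second relation, we get
$$\xi_*\ge\frac{2\Lambda}\pi,\qquad\int_0^\infty\frac{(h(t)-\Lambda)_+}{t^2}\,dt=\pi\kappa. \tag{1.2}$$

Below, $\Delta$ is a signed measure of mass zero on $\mathbb B_p$, with total variation norm $\|\Delta\|_1$ and energy $\mathcal E(\Delta)=-I(\Delta,\Delta)\ge0$. Thus $\mathcal E=\mathcal E(F-G)$. Constants $C$ may depend on the fixed indices $q,j,k$. In Sections 1.2–1.4, $p$ is finite.

## 1.2 Mellin Representation of $\mathcal E$

Fix a unit harmonic $Q$ of degree $j$, and define
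$$\widehat\Delta(z)=\int_{x\ne0}\|x\|^z\,Q(x/\|x\|)\,d\Delta(x).$$
This function is analytic on $\operatorname{Re}z>0$ and bounded there by $\|\Delta\|_1$. Put
$$A_j(z)=\frac{\Gamma(p/2)\,g_j(z)}{4\sqrt\pi\,\Gamma(\frac{z+j+p}2)},\qquad g_0(z)=\frac2z\,\Gamma\Big(\frac{z+1}2\Big),\qquad g_j(z)=\Gamma\Big(\frac{z+j-1}2\Big)\quad(j\ge1),$$
and
$$B(\xi)=\frac4{as_j^2}\,\big|A_j(\tfrac12+i\xi)\big|^2 .$$

**Lemma 1.2.1.** *We have*
$$\mathcal E(\Delta)\ge\frac1{2\pi}\int\big|\widehat\Delta(\tfrac12+i\xi)\big|^2B(\xi)\,d\xi .$$
*Equality holds if, for some integrable $f$ and all bounded measurable $\varphi$,*
$$\int\varphi\,d\Delta=s_j^{-2}\int_0^1\mathbb E\big[(\varphi(r\theta)-\varphi(0))Q(\theta)\big]f(r)\,dr. \tag{1.3}$$
*In that case $\widehat\Delta(z)=\int_0^1r^zf(r)\,dr$.*

*Proof.* Let $T_\theta(s)=\Delta\{x:\langle x,\theta\rangle>s\}$. We start from the projection formula of Baringhaus and Franz (2004), which follows from $\|x\|=a^{-1}\mathbb E|\langle x,\theta\rangle|$. Since $T_\theta(-s)=-T_{-\theta}(s)$ for almost every $s$, it reads
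$$\mathcal E(\Delta)=\frac2a\,\mathbb E\int_{\mathbb R}T_\theta(s)^2ds=\frac4a\,\mathbb E\int_0^\infty T_\theta(s)^2ds .$$

The Mellin transform of $T_\theta$ is
$$\widetilde T_\theta(z)=\int_0^\infty T_\theta(s)s^{z-1}ds=\frac1z\int\langle x,\theta\rangle_+^z\,d\Delta(x).$$
By Plancherel's theorem, with $z=\frac12+i\xi$,
$$\mathcal E(\Delta)=\frac4a\cdot\frac1{2\pi}\int\mathbb E|\widetilde T_\theta(z)|^2\,d\xi .$$
By the Cauchy–Schwarz inequality and (0.2),
$$\mathbb E|\widetilde T_\theta(z)|^2\ge s_j^{-2}\big|\mathbb E\,Q(\theta)\widetilde T_\theta(z)\big|^2=s_j^{-2}\big|\widehat\Delta(z)\lambda_j(z)/z\big|^2 .$$
Under (1.3), $\widetilde T_\theta(z)$ is a multiple of $Q(\theta)$, so this is an equality.

It remains to check that $|\lambda_j(z)/z|=|A_j(z)|$ on the line $\operatorname{Re}z=\frac12$. For $j=0,1,2$, the duplication formula gives $\lambda_j(z)/z=A_j(z)$. For $j\ge1$,
$$\frac{\lambda_{j+2}}{\lambda_j}=\frac{z-j}{z+j+p},\qquad\frac{A_{j+2}}{A_j}=\frac{z+j-1}{z+j+p},$$
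and $|z-j|=|z+j-1|$ on that line. ∎

**Lemma 1.2.2.** *For $x=\pm\frac12$, uniformly in $p\ge2$ and $\xi\in\mathbb R$,*
$$\log\big(p^{x+j}|A_j(x+i\xi)|^2\big)=-h(\xi)+O\big(\log(2+|\xi|)\big).$$
*In particular, $\log B(\xi)=-h(\xi)+O(\log(2+|\xi|))$.*

*Proof.* Put $p_1=p+j+x\ge\frac32$. The function $g_j$ has no zero or pole on either line. Stirling's formula gives
$$\frac{\Gamma(p/2)^2}{\Gamma(p_1/2)^2}\asymp p^{-x-j},\qquad\log|g_j(x+i\xi)|^2=-\frac\pi2|\xi|+O(\log(2+|\xi|)),$$
and
$$\log\frac{|\Gamma((p_1+i\xi)/2)|^2}{\Gamma(p_1/2)^2}=\frac{p_1-1}2\log\Big(1+\frac{\xi^2}{p_1^2}\Big)-|\xi|\arctan\frac{|\xi|}{p_1}+O(1).$$
Together these prove the first assertion with $p_1\psi(|\xi|/p_1)$ in place of $h(\xi)$.

The derivative of $t\mapsto t\psi(|\xi|/t)$ is $\frac12\log(1+\xi^2/t^2)$. Replacing $p_1$ by $p$ therefore costs $O(\log(2+|\xi|))$. The last assertion follows from $as_j^2\asymp p^{-j-1/2}$. ∎

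## 1.3 An Upper Bound

For $q\ge1$ and $c=q-\frac12$, define
$$K_p=\frac{as_j^2}{8c\,A_j(q)^2},\qquad C_{q,j}=\frac{4\sqrt{2\pi}\,j!}{(2q-1)\,2^{q+j}\,g_j(q)^2}.$$
Stirling's formula shows that $K_p\sim C_{q,j}\,p^c$. Hence, under (A2),
$$K_p\,e^{-2c\kappa}\sim C_{q,j}\,p_\varepsilon^{\,q-1/2}. \tag{1.4}$$

**Theorem 1.3.1.** *Fix $q\ge1$ and $j\ge0$. Under (A2), uniformly in $\Delta$ and $Q$,*
$$\widehat\Delta(q)^2\le(1+o(1))\,C_{q,j}\,p_\varepsilon^{\,q-1/2}\Big(\mathcal E(\Delta)+\frac\varepsilon\Lambda\|\Delta\|_1^2\Big).$$

*Proof.* Put $w(\xi)=(c^2+\xi^2)B(\xi)$ and $\eta=\varepsilon/\Lambda$. In the integrals below, $\widehat\Delta$ is evaluated at $\frac12+i\xi$. By (H1) and Jensen's inequality,
$$\widehat\Delta(q)^2\le\Big(\int|\widehat\Delta|^2\max(w,\eta)\,d\mathsf P\Big)\exp\Big(-\int\log\max(w,\eta)\,d\mathsf P\Big).$$
By Lemma 1.2.1 and $2c\ge1$, the first factor is at most $2c\,(\mathcal E(\Delta)+\eta\|\Delta\|_1^2)$.

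For $z=\frac12+i\xi$, we have
$$w(\xi)=\frac4{as_j^2}\big|(z+q-1)A_j(z)\big|^2 .$$
For each fixed $p$, the function $(z+q-1)A_j(z)$ satisfies the equality condition in (H1). Hence $\int\log w\,d\mathsf P=\log(2c/K_p)$, and
$$\widehat\Delta(q)^2\le K_p\,e^{-J}\big(\mathcal E(\Delta)+\eta\|\Delta\|_1^2\big),\qquad J=\int\log^+(\eta/w)\,d\mathsf P .$$

For $|\xi|\ge\xi_*\ge2\Lambda/\pi$, Lemma 1.2.2 gives
$$\log(\eta/w)\ge h(\xi)-\Lambda-C\log|\xi| .$$
Integrating over this range and using (1.2), we get
$$J\ge\frac{2c}\pi\int_{\xi_*}^\infty\frac{h(\xi)-\Lambda}{c^2+\xi^2}\,d\xi-O\Big(\frac{\log\Lambda}\Lambda\Big)=2c\kappa-O\Big(\frac{\log\Lambda}\Lambda\Big).$$
In the last step, replacing $c^2+\xi^2$ by $\xi^2$ costs $O(\xi_*^{-2})$, because $h(\xi)\le\pi\xi/2$. Now apply (1.4). ∎

## 1.4 Construction of Extremal Measures

To be a difference of two probability measures, $\Delta$ must have total variation at most 2. The next construction attains the upper bound with total variation tending to zero.

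**Theorem 1.4.1.** *Fix $q\ge2$ and $j\ge0$, or $q=1$ and $j\in\{0,1\}$. Assume (A2) and $p=O(\Lambda)$. Then, for large $\Lambda$, there is a measure $\Delta$ with*
$$\mathcal E(\Delta)=\varepsilon,\qquad\|\Delta\|_1\le e^{-\sqrt\Lambda/3},\qquad\widehat\Delta(q)^2\sim C_{q,j}\,\varepsilon\,p_\varepsilon^{\,q-1/2}.$$

*Proof.* Since $u\ge2\Lambda/(\pi p)$ is bounded away from zero, $\kappa$ is bounded. Put
$$\Lambda'=\Lambda-\sqrt\Lambda,\qquad\beta(t)=(h(t)-\Lambda')_+ .$$
The function $\beta$ vanishes for $|t|\le2\Lambda'/\pi$, and it exceeds $(h-\Lambda)_+$ by at most $\sqrt\Lambda$. By (1.2),
$$\frac1\pi\int_0^\infty\frac{\beta(t)}{t^2}\,dt=\kappa+O(\Lambda^{-1/2}). \tag{1.5}$$

Write $\zeta=z+\frac12$, and let $\ell$ be a large fixed integer. For $\operatorname{Re}\zeta>0$, define
$$\phi(z)=\Big(1+\frac\zeta\Lambda\Big)^{-\ell}\exp\Big(-\frac1\pi\int_0^\infty\frac{\zeta\,\beta(t)}{\zeta^2+t^2}\,dt\Big).$$
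The real part of the exponent is the Poisson integral of $-\beta/2$. Thus
$$|\phi|\le1,\qquad|\phi(-\tfrac12+i\xi)|^2=(1+\xi^2/\Lambda^2)^{-\ell}e^{-\beta(\xi)} .$$
For fixed $z$, we have $\zeta^2+t^2=t^2(1+O(\Lambda^{-2}))$ on the support of $\beta$. So (1.5) gives
$$\phi(z)\,e^{\kappa\zeta}\to1. \tag{1.6}$$

Now set
$$R(z)=\frac{\phi(z)}{(z+q-1)A_j(z)}.$$
This function is analytic on $\operatorname{Re}z>-\frac12$. When $q=1$, the pole of $A_0$ or $A_1$ at the origin cancels the factor $z$. For fixed $p$ and $\varepsilon$, $R$ has polynomial growth. By Lemma 1.2.2 and $h-\beta\le\Lambda'$,
$$|R(-\tfrac12+i\xi)|^2\le Cp^{j}\,e^{\Lambda'}(2+|\xi|)^{C}(1+\xi^2/\Lambda^2)^{-\ell},$$
where $C$ does not depend on $\ell$. Choose $\ell$ with $2\ell\ge C+2$. Since $p=O(\Lambda)$, (H2) provides a real function $f$ with
$$R(z)=\int_0^1r^zf(r)\,dr,\qquad\int_0^1f^2\le\Lambda^{O(1)}e^{\Lambda'}.$$
Let $\Delta_0$ be the measure (1.3) for this $f$. Then $\widehat\Delta_0=R$ and $\|\Delta_0\|_1\le\Lambda^{O(1)}e^{\Lambda'/2}$.

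We apply the equality case of Lemma 1.2.1, then (1.6) and dominated convergence. This gives
$$\mathcal E(\Delta_0)=\frac4{as_j^2}\cdot\frac1{2\pi}\int\frac{|\phi(\frac12+i\xi)|^2}{c^2+\xi^2}\,d\xi\sim\frac{2e^{-2\kappa}}{c\,as_j^2}.$$
Again by (1.6),
$$R(q)\sim\frac{e^{-\kappa(c+1)}}{2c\,A_j(q)} .$$
Consequently $R(q)^2/\mathcal E(\Delta_0)\sim K_pe^{-2c\kappa}$.

Take $\Delta=(\varepsilon/\mathcal E(\Delta_0))^{1/2}\Delta_0$. Since $\mathcal E(\Delta_0)\to\infty$, we have $\|\Delta\|_1\le\Lambda^{O(1)}e^{-\sqrt\Lambda/2}$. The value of $\widehat\Delta(q)^2$ follows from (1.4). ∎

## 1.5 The Exact Size of the Cancellation

We can now answer the question of Section 0.1. We use the convention $(-1)!!=1$.

**Theorem 1.5.1.** *Assume (A2), and take suprema over all pairs satisfying (A1) and $\mathcal E\le\varepsilon$. Then*
$$\sup D^2\sim\sqrt{8\pi}\;\varepsilon\,p_\varepsilon^{1/2},\qquad\sup\tau\sim\sqrt{2\pi}\;\varepsilon\,p_\varepsilon^{1/2},\qquad\sup S^2\sim\frac43\sqrt{\frac2\pi}\;\varepsilon\,p_\varepsilon^{3/2},$$
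*and, for each fixed $k\ge1$,*
$$\sup V_k^2\sim\sqrt{\frac2\pi}\,\frac{k!}{(2k-1)!!\,(2k-3)!!}\;\varepsilon\,p_\varepsilon^{\,k-1/2}.$$
*Moreover, let $H$ be any distribution on $\mathbb B_p$. Each supremum is asymptotically attained by pairs*
$$F=(1-\rho)H+\Delta^+,\qquad G=(1-\rho)H+\Delta^-, \tag{1.7}$$
*where $\mathcal E(\Delta)=\varepsilon$ and $2\rho=\|\Delta\|_1\le e^{-\sqrt\Lambda/3}$.*

For $p=\infty$, or more generally for $p/\Lambda\to\infty$, this gives
$$\sup\tau\sim2\varepsilon\sqrt{\log\tfrac1\varepsilon},\qquad\sup V_1^2\sim\frac2\pi\,\varepsilon\sqrt{\log\tfrac1\varepsilon},\qquad\sup S^2\sim\frac{16}{3\pi^2}\,\varepsilon\log^{3/2}\tfrac1\varepsilon .$$

*Proof.* Let $\Delta=F-G$. We have $D=I(F+G,\Delta)$ and $I(\delta_0,\Delta)=\int\|x\|\,d\Delta$. The form $-I$ is positive semidefinite on measures of mass zero, and both $\mathcal E(F-\delta_0)$ and $\mathcal E(G-\delta_0)$ are at most 2. The Cauchy–Schwarz inequality gives the first bound below, and the second is immediate:
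$$\Big|D-2\int\|x\|\,d\Delta\Big|\le2\sqrt{2\mathcal E},\qquad\Big|S-\int\|x\|^2d\Delta\Big|\le2V_1. \tag{1.8}$$
The constants we need are
$$C_{1,0}=\sqrt{\frac\pi2},\qquad C_{2,0}=\frac43\sqrt{\frac2\pi},\qquad C_{k,k}=\sqrt{\frac2\pi}\,\frac{k!}{(2k-1)!!\,(2k-3)!!}.$$

*Upper bounds for finite $p$.* Write $V_k=\int W\,d\Delta$, where $W$ is a homogeneous polynomial of degree $k$ and norm one. Expand
$$W=\sum_{0\le l\le k/2}\|x\|^{2l}Q_l,$$
with $Q_l$ harmonic of degree $j=k-2l$.

In the inner product $W(\partial)W'$, which is $k!$ times the tensor inner product, multiplication by $\|x\|^2$ is adjoint to the Laplacian. Also,
$$\nabla^2\big(\|x\|^{2i}Q_l\big)=2i(p+2j+2i-2)\,\|x\|^{2i-2}Q_l .$$
It follows that the summands are orthogonal, with squared norms
$$\frac{j!}{k!}\,\|Q_l\|^2\prod_{i=1}^l2i(p+2j+2i-2).$$
Hence $\|Q_0\|\le1$, and $\|Q_l\|=O(p^{-1/2})$ for $l\ge1$.

Apply Theorem 1.3.1 with $q=k$ to each summand. Only $l=0$ contributes to leading order, and we obtain
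$$V_k^2\le(1+o(1))\,C_{k,k}\,p_\varepsilon^{\,k-1/2}\big(\mathcal E+4\varepsilon/\Lambda\big).$$
The same theorem with $j=0$ and $q=1,2$ bounds the two integrals in (1.8). The errors in (1.8) are $O(\sqrt\varepsilon)$ and $O(\sqrt\varepsilon\,p_\varepsilon^{1/4})$. They are negligible because $p_\varepsilon\to\infty$.

*Upper bounds for $p=\infty$.* Project onto the first $p'$ coordinates and let $p'\to\infty$ with $\varepsilon$ fixed. The energy, the radial integrals and $V_k$ converge by dominated convergence, and $p'_\varepsilon\to2\Lambda/\pi$. The estimates above are uniform once $\min(p',\Lambda)$ is large, so they pass to the limit.

*Lower bounds.* By passing to subsequences, we may assume that $p/\Lambda$ is bounded or tends to infinity.

In the first case, apply Theorem 1.4.1 with $(q,j)=(1,0)$, $(2,0)$ or $(k,k)$, and define $F,G$ by (1.7). Then $F-G=\Delta$. The claims for $D$ and $S$ follow from (1.8), and the claim for $V_k$ follows from $V_k\ge|\int Q\,d\Delta|$.

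In the second case, which includes $p=\infty$, make the same construction in a coordinate subspace of dimension $p'=\lfloor t\Lambda\rfloor$. By (1.1), the limit of $p'_\varepsilon/p_\varepsilon$ tends to 1 as $t\to\infty$. It is enough to let $t\to\infty$ sufficiently slowly.

Finally, $\tau=(D^2+\mathcal E^2)/2$ and $\mathcal E^2\le\varepsilon^2$, which gives the assertion about $\tau$. ∎

The same estimates refine the theorem of Hinrichs, Nickolas and Wolf by showing how much total variation a given energy requires.

**Corollary 1.5.2.** *Let $M_p(L)$ be the supremum of $I(\omega,\omega)$ over signed measures on $\mathbb B_p$ of mass one with $\|\omega\|_1\le L$. As $\min(p,L)\to\infty$,*
$$M_p(L)\sim\sqrt{\pi p_\varepsilon/2},\qquad\text{where }\varepsilon=L^{-2}.$$
*In particular, $M_\infty(L)\sim\sqrt{2\log L}$.*

*Proof.* Put $K=\sqrt{\pi p_\varepsilon/2}$. Write $\omega=\delta_0+\Delta$ and $y=\int\|x\|\,d\Delta$, so that $I(\omega,\omega)=2y-\mathcal E(\Delta)$.

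Since $\|\Delta\|_1\le2L$, Theorem 1.3.1, with projection if $p=\infty$, gives
$$y^2\le(1+o(1))K\big(\mathcal E(\Delta)+4/\Lambda\big).$$
Hence $2y-\mathcal E(\Delta)\le(1+o(1))K$.

Conversely, take the measure $\Delta$ constructed above for $(q,j)=(1,0)$, with its sign chosen so that $y>0$. Put $\omega=\delta_0+\sqrt{K/\varepsilon}\,\Delta$. Then $I(\omega,\omega)\sim K$. Since $K=O(\sqrt\Lambda)$, eventually
$$\|\omega\|_1\le1+L\sqrt K\,e^{-\sqrt\Lambda/3}\le L .$$
∎

# Chapter 2. Behavior of the Two Tests as $m,n,p\to\infty$

We now show that the logarithmic factors of Chapter 1 appear in the power of the BF-test, and that the BG-test removes the factor belonging to $D$.

Let $X_1,\dots,X_m\sim F$ and $Y_1,\dots,Y_n\sim G$ be independent. Write $Z_1,\dots,Z_N$ for the pooled sample, where $N=m+n$. The distributions may change with $N$. In addition to (A1), we assume the following.

**(A3)** $N\to\infty$, the ratio $m/N$ stays away from 0 and 1, and $p\to\infty$ or $p=\infty$.

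Both tests are calibrated by permutation at a fixed level $\alpha\in(0,1)$. The p-value is the proportion of relabelings whose statistic is at least the observed one.

## 2.1 Power Properties of the BF-test

With $F_m$ and $G_n$ the empirical distributions, the statistic is
$$T^{BF}_{m,n}=\frac{mn}{2N}\,\mathcal E(F_m-G_n).$$

**Theorem 2.1.1.** *Assume (A1) and (A3). Let $\Theta$ be $|D|$, $|S|$ or $V_k$ with $k$ fixed, and let $\gamma$ be $\frac14$, $\frac34$ or $\frac{2k-1}4$, respectively. Put*
$$r_N=N^{-1/2}\min(p,\log N)^\gamma .$$

*(i) If $\delta_N/r_N\to\infty$, the power of the BF-test tends to 1 along every sequence of pairs with $\Theta\ge\delta_N$.*

*(ii) If $\delta_N/r_N\to0$, there is a sequence of pairs, with $\Theta\ge\delta_N$ for large $N$, along which its power tends to $\alpha$.*

*Proof.* By Schoenberg (1938), there is a map $\Phi$ into a Hilbert space with $\Phi(0)=0$ and $\|\Phi(x)-\Phi(y)\|^2=\|x-y\|$. Then $\mathcal E=2\|\mathbb E\Phi(X)-\mathbb E\Phi(Y)\|^2$.

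For vectors $v_1,\dots,v_N$, put
$$U(v)=\sqrt{\frac{mn}N}\Big(\frac1m\sum_{i\le m}v_i-\frac1n\sum_{i>m}v_i\Big).$$
Thus $T^{BF}_{m,n}=\|U(\Phi(Z))\|^2$. For a uniformly random permutation $\pi$,
$$\mathbb E_\pi\|U(v_\pi)\|^2=\frac1{N-1}\sum_i\|v_i-\bar v\|^2\le\frac2N\sum_i\|v_i\|^2. \tag{2.1}$$
If the $v_i$ are independent, we also have
$$\mathbb E\|U(v)-\mathbb EU(v)\|^2\le\max_i\mathbb E\|v_i\|^2. \tag{2.2}$$

(i) Suppose that $N\mathcal E\le b$ along a subsequence, for some constant $b>0$. Theorem 1.5.1 with $\varepsilon=b/N$ gives $\Theta=O(r_N)$ along it, a contradiction. So $N\mathcal E\to\infty$.

Since $\|\Phi\|\le1$ on $\mathbb B_p$, (2.2) shows that $T^{BF}_{m,n}\to_p\infty$. By (2.1) and Markov's inequality, the p-value is at most $2/T^{BF}_{m,n}$.

(ii) Put $b_N=\max(\delta_N/r_N,1/N)$ and $\varepsilon=b_N/N$. Then $b_N\to0$ and $\Lambda\asymp\log N$. Take the pair (1.7) for $\Theta$, with $H=\frac12(\delta_{e_1}+\delta_{-e_1})$. It satisfies $\Theta\asymp\sqrt{b_N}\,r_N$, so $\Theta\ge\delta_N$ eventually.

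Couple each $Z_i$ with $Z_i'\sim H$, independently over $i$, so that $\mathbb P(Z_i\ne Z_i')\le\rho$. For $v_i=\Phi(Z_i)-\Phi(Z_i')$, we have
$$\mathbb E\|v_i\|^2\le2\rho\to0,\qquad\|\mathbb EU(v)\|^2=\frac{mn}{2N}\,\varepsilon\to0 .$$
By (2.1) and (2.2), both $U(v)$ and $U(v_\pi)$ tend to zero in probability. So the square roots of the observed and permuted statistics differ by $o_p(1)$ from those computed with $Z'$.

For $Z'$, the statistic is $2(mn/N)(\hat f_1-\hat f_2)^2$, where $\hat f_1$ and $\hat f_2$ are the frequencies of $e_1$ in the two groups. By the binomial central limit theorem, it converges in distribution to $\frac12\chi_1^2$. By the hypergeometric central limit theorem, its permutation law converges in probability to the same continuous law.

Both limits therefore hold for $Z$ as well. The p-value is asymptotically uniform, and the power tends to $\alpha$. ∎

## 2.2 Power Properties of the BG-test

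Let $\hat\mu_{FF}$, $\hat\mu_{GG}$ and $\hat\mu_{FG}$ be the U-statistics for the three mean distances. The statistic is
$$T^{BG}_{m,n}=(\hat\mu_{FG}-\hat\mu_{FF})^2+(\hat\mu_{FG}-\hat\mu_{GG})^2 .$$

**Theorem 2.2.1.** *Assume (A1) and (A3). If $\sqrt N\delta_N\to\infty$, the power of the BG-test tends to 1 along every sequence of pairs with $|D|\ge\delta_N$. If $\sqrt N\delta_N\to0$, there are pairs, with $|D|\ge\delta_N$ for large $N$, against which no level-$\alpha$ test has power above $\alpha+o(1)$.*

*Proof.* All distances lie in $[0,2]$, so $\hat\mu_{FF}-\hat\mu_{GG}=D+O_p(N^{-1/2})$. Since $T^{BG}_{m,n}\ge\frac12(\hat\mu_{FF}-\hat\mu_{GG})^2$, we get $NT^{BG}_{m,n}\to_p\infty$.

Now fix the data and permute the labels. Each $\hat\mu$ is an average of terms $\|Z_{\pi(i)}-Z_{\pi(i')}\|$ with $i\ne i'$, and all these terms have the same mean.

Two terms with disjoint indices have covariance $O(1/N)$. Indeed, their joint law is that of two independent pairs conditioned on an event of probability $1-O(1/N)$. Only a proportion $O(1/N)$ of the pairs of terms share an index. Thus each $\hat\mu$ has permutation variance $O(1/N)$, uniformly in the data.

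It follows that the permutation mean of $T^{BG}_{m,n}$ is $O(1/N)$. By Markov's inequality, the p-value tends to zero in probability.

For the last assertion, let $F$ and $G$ give masses $\frac14$ and $\frac14+2\delta_N$ to $e_1$, and put their remaining mass at 0. Then $|D|\sim2\delta_N$. The Kullback–Leibler divergence between $G^{\otimes n}$ and $F^{\otimes n}$ is $O(N\delta_N^2)$, which tends to zero. ∎

# Chapter 3. Conclusions

Under (A1) and (A3), the worst-case detection thresholds are as follows, up to constant factors.

| Difference | Test | Threshold |
|---|---|---|
| Mean distances, $\lvert D\rvert$ | BG | $N^{-1/2}$ |
| Mean distances, $\lvert D\rvert$ | BF | $N^{-1/2}\min(p,\log N)^{1/4}$ |
| Means, $V_1$ | BF | $N^{-1/2}\min(p,\log N)^{1/4}$ |
| Total variances, $\lvert S\rvert$ | BF | $N^{-1/2}\min(p,\log N)^{3/4}$ |
| $k$-th moments, $V_k$ | BF | $N^{-1/2}\min(p,\log N)^{(2k-1)/4}$ |

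Cancellation therefore has a real cost. Between the first two thresholds there are alternatives that the BG-test detects with probability tending to one, while the BF-test rejects at its nominal level. For data in the unit ball, however, this gap stops widening once $p$ is of order $\log N$.

The last row shows that the BF-test detects moment tensors of every fixed order at the parametric rate, up to a logarithmic factor, however large $p$ is. This is consistent with its description as a mean–variance test under weak dependence. For example, take centered uncorrelated coordinates bounded by one, and divide the observations by $\sqrt p$. Then $V_2\le p^{-1/2}$, which lies below the threshold whenever $N=o(p)$.

These thresholds describe the worst case over the ball, and they do not give the relative efficiency of the two tests at a particular pair of distributions. Sharp constants for unbounded distributions under moment conditions are not obtained here.
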